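# MINIMAX RATES FOR THE OPTIMAL VALUE OF CONTRACTIVE LIPSCHITZ MULTISTAGE STOCHASTIC PROGRAMS WITH INDIVIDUAL PROBABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We consider multistage stochastic programs with horizon $M$, an autoregressive random element of dimension $s$, and individual probability constraints. The innovations are bounded, the quantiles are nondegenerate, the objective is Lipschitz, and the autoregression and the constraints are contractive. Suppose that costs and constraints reach back at most $m$ stages. For $s\ge3$, the empirical optimal value based on $N$ observations has expected error at most of the order
$$M\min\{N^{-1/s},\ (m\log 2m)^{1/2-1/s}N^{-1/2}\}.$$
If the decisions have dimension at least $s$, no estimator does better in the worst case, even if the marginal distributions are known and the (nonconvex) objective is additive over the stages. For general objectives we also find the exact rates for $s=1,2$. For convex programs and $s\ge3$ we find the rate up to the logarithmic factor.

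*Keywords:* multistage stochastic programming, individual probability constraints, autoregressive sequence, empirical estimates, minimax lower bounds

*AMS Subject Classification:* 90C15, 62C20

## 1. INTRODUCTION

In energy planning, finance and logistics, a decision often restricts the choices available many periods later, while the distribution of the random input is known only through data. One then needs to know how the error of an estimated optimal value depends on the sample size and on the length of this influence.

Kaňková [7] studied programs in which the random element is autoregressive and each probability constraint contains a sum over all previous decisions. She stated a stability bound in terms of the one-dimensional marginals of the innovations. From it she deduced that the empirical optimal value converges faster than $N^{-\beta}$ for every $\beta<1/2$, in every dimension $s$. The horizon is fixed in [7] and the constants are not specified. We determine how far this result can be improved.

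Dependence on the horizon has been studied for sampled scenario trees, with upper bounds in [15] and a lower bound for that method in [14]. For control problems with a known recursion and an unknown noise distribution, there are central limit theorems [11], bounds by Wasserstein distances or by coverings of the state space [8, 19], and minimax rates for robust versions [18]. The exact sample complexity of valuing a stationary inventory problem is found in [13]. These control models have a state space that does not grow with the horizon, whereas the model of [7] in general has none. To our knowledge, neither the transition between the rate $N^{-1/2}$ and the Wasserstein rate $N^{-1/s}$ of [6], nor a matching bound for all estimators, has been obtained for it.

Under the boundedness, Lipschitz, contraction and quantile assumptions of Section 2, and for decisions of dimension at least $s$, we find the minimax error up to constant factors. For $s\ge3$ and $N\ge M\log 2M$ it is
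$$M^{3/2-1/s}(\log 2M)^{1/2-1/s}N^{-1/2},$$
and for smaller $N$ it is $MN^{-1/s}$. The empirical estimate of [7] attains it. The sums in the constraints are enough to force this rate, even when no cost links different decisions.

Several tools are borrowed. The upper bound combines chaining with the Fourier smoothing of Bobkov and Ledoux [5]. The lower bounds use priors with matching moments, as in [9] and, for Wasserstein distances, in [12]. Our priors come from a linear code with large dual distance, a device known in property testing [4]. For $s=2$ we adapt the Lipschitz truncation that [3] applied to the matching problem of [2].

## 2. MATHEMATICAL DEFINITIONS

The symbol $\|\cdot\|$ denotes the $\mathcal L_1$ norm of a vector. Distances and Lipschitz constants refer to it unless stated otherwise. We put $I=[0,1]^s$, $\bar x^k=(x^0,\dots,x^k)$ and $\bar X^k=X^0\times\dots\times X^k$, and use bars in the same way for other sequences. Logarithms have base 2.

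A program has decisions $x^k\in X^k\subset\mathbb R^n$, $k=0,\dots,M$, and an objective $g(\bar x^M,\bar\xi^M)$ whose expectation is minimized. We use the model of [7] with bounded innovations.

- **A.1** $\xi^k=H(\xi^{k-1})+\varepsilon^k$, where $H$ and $\xi^0$ are known and the $\varepsilon^k$ are independent with a common distribution $F$ on $I$.
- **A.2** For $k\ge1$, the decision $x^k$ is taken before $\xi^k$ is observed and must satisfy
$$P\Big\{\sum_{j=1}^k f^k_{i,j}(x^j)\le\xi^k_i\ \Big|\ \bar\xi^{k-1}\Big\}\ge\alpha_i,\qquad i=1,\dots,s.$$
Here $\alpha_i\in(0,1)$ and the vector functions $f^k_j=(f^k_{1,j},\dots,f^k_{s,j})$ are continuous.

Let $q(F)$ be the vector of quantiles $q_i(F)=\sup\{t:P\{\varepsilon_i\ge t\}\ge\alpha_i\}$. With $q=q(F)$ and $\xi^{k-1}=z^{k-1}$, assumption A.2 reads $x^k\in\mathcal K^k(u^k)$, where
$$\mathcal K^k(u)=\{x\in X^k:f^k_k(x)\le u\},\qquad u^k=q+H(z^{k-1})-\sum_{j=1}^{k-1}f^k_j(x^j).\tag{2.1}$$
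Put $Z^0=\{\xi^0\}$ and $Z^k=H(Z^{k-1})+I$. For any $q\in I$, define functions $V^k_{F,q}$ on $\bar X^k\times\bar Z^k$ by $V^M_{F,q}=g$ and
$$V^{k-1}_{F,q}(\bar x^{k-1},\bar z^{k-1})=\inf_{x^k\in\mathcal K^k(u^k)}\int V^k_{F,q}\big(\bar x^k,\bar z^{k-1},H(z^{k-1})+e\big)\,F(\mathrm de).\tag{2.2}$$
The optimal value is $\varphi_F=\inf_{x^0\in X^0}V^0_{F,q(F)}(x^0,\xi^0)$. Its empirical estimate is $\varphi_{F_N}$, where $F_N$ is the empirical distribution of $N$ independent observations from $F$. An *estimator* is any measurable function of these observations. It may depend on all the data of the program.

To compare different horizons, we fix $\rho\in(0,1)$, $L\ge1$ and $\vartheta\in(0,\frac12]$, and introduce three more assumptions.

- **B.1** The sets $X^k\subset[-2,2]^n$ are nonempty and compact, $g$ is 1-Lipschitz on $\bar X^M\times\bar Z^M$, and $H$ is $\rho$-Lipschitz.
- **B.2** On the set of values $u^k$ given by $q\in I$, $z^{k-1}\in Z^{k-1}$ and $x^j\in X^j$, the multifunction $\mathcal K^k$ has nonempty values and is $L_k$-Lipschitz in the Hausdorff distance, with $L_k\le L$. Moreover,
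$$\sum_{k>j}L_k\|f^k_j(x)-f^k_j(x')\|\le\rho\|x-x'\|\qquad\text{for } j\ge1,\ x,x'\in X^j.$$
- **B.3** The marginal distribution functions $F_i$ are continuous, and $|F_i(t)-F_i(q_i(F))|\ge\vartheta|t-q_i(F)|$ for $t\in[0,1]$.

**Definition 1.** A program satisfying A.1, A.2, B.1 and B.2 is *regular*. It has *memory* $m\in\{1,\dots,M\}$ if $f^k_j=0$ for $j<k-m$ and $g=\sum_k g_k$, where $g_k$ depends only on the $x^j,z^j$ with $k-m\le j\le k$. The objective is *stagewise additive* if each $g_k$ depends only on $x^k,z^{k-1},z^k$.

Every program has memory $M$. Throughout, $C$ and $c$ denote positive constants depending only on $n,s,\rho,L,\vartheta$.

**Remark.** Without contraction the error can be exponential in $M$ for a trivial reason. If $H(z)=2z$, $\xi^0=0$ and $g=z^M_1$, then $\varphi_F=(2^M-1)\mathrm E\varepsilon_1$.

## 3. PROBLEM ANALYSIS

Theorems 2 and 3 of [7] bound $|\varphi_F-\varphi_G|$ by a multiple of
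$$\sum_{i=1}^s\int|F_i-G_i|\,\mathrm dt+\|q(F)-q(G)\|.\tag{3.1}$$
For $s\ge2$ such a bound needs an additional hypothesis, as the following elementary example shows. Let
$$\psi(e)=\prod_{i=1}^s\sin(2\pi e_i)\ \text{ for } e\in I,\qquad\psi(e)=0\ \text{ otherwise.}$$

**Example 1.** Take $X^k=[-2,2]^n$, $H=0$, all $f^k_j=0$, and $g=(2\pi)^{-1}\sum_{k=1}^M\psi(z^k)$. Let $F$ and $G$ have densities $1\pm\delta\psi$ on $I$, where $0<\delta\le\frac12$. Then
$$\varphi_F-\varphi_G=2^{-s}M\delta/\pi.$$
For $s\ge2$ both distributions have uniform marginals, so (3.1) vanishes.

We therefore do not use the stability theorems of [7]. The marginals determine the constraint sets, but the value also depends on the joint distribution.

An informal count suggests the size of this effect. Divide $I$ into $K\le N$ equal cubes. The relative sampling error of the mass of a cube is about $\sqrt{K/N}$, and a Lipschitz cost can vary by about $K^{-1/s}$ between neighbouring cubes. A program that can choose the sign of this variation in every cube gains about $K^{-1/s}\sqrt{K/N}$ per stage from the sampling error. At resolution $K^{-1/s}$, a memory of $m$ decisions stores about $m\log K$ signs. This leads to the definitions
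$$K=\min\{N,\ m\log 2m\},\qquad r_s(K)=\begin{cases}1,&s=1,\\ \sqrt{\log 2K},&s=2,\\ K^{1/2-1/s},&s\ge3,\end{cases}\qquad R=\frac{M\,r_s(K)}{\sqrt N}.\tag{3.2}$$

## 4. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

### 4.1. Empirical measures and Lipschitz functions

Let $\mathcal N(\mathcal V,\eta)$ be the covering number of a class $\mathcal V$ of functions on $I$ by balls of radius $\eta$ in the supremum norm. Put $\|F-G\|_{\mathcal V}=\sup_{v\in\mathcal V}|\int v\,\mathrm d(F-G)|$. The class of all 1-Lipschitz functions gives the Wasserstein distance $W_1(F,G)$.

**Proposition 1.** ([17, Theorem 2.14.1]; [10]) If the functions in $\mathcal V$ are continuous and bounded in absolute value by $a$, then
$$\mathrm E\|F_N-F\|_{\mathcal V}\le CN^{-1/2}\int_0^a\sqrt{1+\log\mathcal N(\mathcal V,\eta)}\,\mathrm d\eta.$$
Moreover, every marginal satisfies $\mathrm E\sup_t|F_{N,i}(t)-F_i(t)|\le CN^{-1/2}$.

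**Proposition 2.** ([1]; see also [3]) Let $u$ be smooth on the torus $\mathbb R^2/\mathbb Z^2$, and let $\Lambda>0$. There is a function $\tilde u$ on the torus, $\Lambda$-Lipschitz in the Euclidean distance, such that $E=\{u\ne\tilde u\}$ has measure $|E|\le C\Lambda^{-4}\|\nabla u\|_{L^4}^4$.

The two gradients agree almost everywhere outside $E$. Hence
$$\|\nabla(u-\tilde u)\|_{L^2}\le\|\nabla u\|_{L^4}|E|^{1/4}+\Lambda|E|^{1/2}\le C\Lambda^{-1}\|\nabla u\|_{L^4}^2.\tag{4.1}$$

### 4.2. Priors and codes

Two priors $\pi_0,\pi_1$ on a finite family $\mathcal D$ of distributions are called *close* if the mixtures $\mathbb P_l=\sum_F\pi_l(F)F^{\otimes N}$, $l=0,1$, have total variation distance at most $\frac12$. The next two lemmas are standard (see [16] for the first; the second is the Gilbert–Varshamov argument).

**Lemma 1.** Let $\pi_0,\pi_1$ be close. Suppose that $\pi_0\{\varphi_F\le a\}\ge\frac34$ and $\pi_1\{\varphi_F\ge a+\Delta\}=1$. Then every estimator $\hat\varphi$ satisfies
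$$\max_{F\in\mathcal D}P_F\{|\hat\varphi-\varphi_F|\ge\Delta/2\}\ge\tfrac18.$$

P r o o f. Denote the maximum by $p$ and let $A=\{\hat\varphi<a+\Delta/2\}$. Then $\frac12\le\mathbb P_1(A)+\mathbb P_0(A^c)\le2p+\frac14$. □

**Lemma 2.** For $b\ge40$ there are a multiplicative subgroup $\mathcal C\subset\{-1,1\}^b$ with $|\mathcal C|\le2^{b/2}$ and a coset $\mathcal C'$ of it such that

1. $\prod_{i\in S}\theta_i$ has mean zero on $\mathcal C$ and on $\mathcal C'$ whenever $0<|S|\le b/10$,
2. $\langle\omega,\theta\rangle\le0.8\,b$ for all $\omega\in\mathcal C$ and $\theta\in\mathcal C'$.

P r o o f. The binary entropy bound gives
$$\sum_{t\le b/10}\binom bt\le2^{0.47b}.\tag{4.2}$$
Generate $\mathcal C$ by $\lfloor b/2\rfloor$ independent uniform elements. A given nonempty product equals 1 on all generators with probability $2^{-\lfloor b/2\rfloor}<2^{-0.47b}$. So for some choice, each product in assertion 1 is a nontrivial character of $\mathcal C$, and it then has mean zero on every coset.

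The Hamming balls of radius $b/10$ around $\mathcal C$ cover at most $2^{0.97b}$ points. Take an uncovered point $\sigma$ and put $\mathcal C'=\sigma\mathcal C$. □

**Lemma 3.** Let $b\ge40$, $J\le2^b$ and $\tau=2^{-46}$. Let $\psi_{j,i}$, $j\le J$, $i\le b$, be orthogonal functions in $L^2(I)$ with zero integrals. If $\delta>0$ satisfies

1. $\delta\sum_{j,i}|\psi_{j,i}|\le\frac12$ on $I$,
2. $\delta^2\int\psi_{j,i}^2\le\tau/N$ for all $j,i$,

then the uniform distributions $\pi_0$ on $\mathcal C^J$ and $\pi_1$ on $(\mathcal C')^J$ are close priors for the densities
$$p_\theta=1+\delta\sum_{j,i}\theta_{j,i}\psi_{j,i},\qquad\theta=(\theta_1,\dots,\theta_J).\tag{4.3}$$

P r o o f. We change the prior of one block $\theta_j$ at a time. By convexity of the total variation distance, the other blocks may be held fixed.

Let $p\ge\frac12$ be the density (4.3) without block $j$, and put $\zeta=\delta\sum_i\theta_{j,i}\psi_{j,i}/p$. Then $\int\zeta p=0$ and $\int\zeta^2p\le2b\tau/N$. With respect to $p^{\otimes N}$, the sample $(e^1,\dots,e^N)$ has density
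$$\sum_{S\subset\{1,\dots,N\}}\ \prod_{t\in S}\zeta(e^t).$$
The terms with $|S|\le b/10$ are polynomials in $\theta_j$ of degree at most $b/10$, so they have equal means on $\mathcal C$ and $\mathcal C'$. All terms are orthogonal in $L^2(p^{\otimes N})$. The sum of the remaining ones therefore has squared norm at most
$$\sum_{k>b/10}\binom Nk\Big(\frac{2b\tau}N\Big)^k\le\sum_{k>b/10}(20\,\mathrm e\,\tau)^k\le2\cdot2^{-4b}.$$
Thus one change costs at most $\sqrt2\,4^{-b}$ in total variation. There are at most $2^b$ changes. □

## 5. MAIN RESULTS

### 5.1. Stability results

Write $V^k=V^k_{F,q(F)}$. For $k=1,\dots,M$, let $\mathcal V_k$ be the class of functions
$$e\mapsto V^k\big(\bar x^k,\bar z^{k-1},H(z^{k-1})+e\big)-V^k\big(\bar x^k,\bar z^{k-1},H(z^{k-1})\big),\qquad e\in I,$$
with $\bar x^k\in\bar X^k$ and $\bar z^{k-1}\in\bar Z^{k-1}$. The usual dynamic programming comparison gives the following substitute for (3.1).

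**Theorem 1.** For a regular program and any distributions $F,G$ on $I$,
$$|\varphi_F-\varphi_G|\le\sum_{k=1}^M\|F-G\|_{\mathcal V_k}+CM\|q(F)-q(G)\|,\tag{5.1}$$
and $\|F-G\|_{\mathcal V_k}\le CW_1(F,G)$ for every $k$.

**Remark.** If $F$ and $G$ have a common copula, the coupling by marginal quantile functions gives $W_1(F,G)\le\sum_i\int|F_i-G_i|$. For such pairs and regular programs, the bound stated in [7] thus holds with constants $CM$.

### 5.2. Empirical estimates results

Let $1\le m\le M$ and $N\ge1$ be arbitrary integers, and let $R$ be given by (3.2).

**Theorem 2.** If

1. the program is regular and has memory $m$,
2. $F$ satisfies B.3,

then $\mathrm E|\varphi_{F_N}-\varphi_F|\le CR$.

**Theorem 3.** Let $n\ge s$. There are a regular program with memory $m$ and $H=0$, and a finite family $\mathcal D$ of distributions, both depending on $M,m,N$, such that every estimator $\hat\varphi$ satisfies
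$$\max_{F\in\mathcal D}P_F\{|\hat\varphi-\varphi_F|\ge cR\}\ge\tfrac18.\tag{5.2}$$
The members of $\mathcal D$ have densities between $\frac12$ and $\frac32$ on $I$, so they satisfy B.3. For $s\ge2$, all their marginals of dimension $s-1$ are uniform. The program can be chosen in either of the following ways:

- a. all $f^k_j$ vanish,
- b. provided $s\ne2$, the objective is stagewise additive.

**Theorem 4.** Let $s\ge3$ and $n\ge1$, and replace $R$ by $MN^{-1/2}\min\{m,N\}^{1/2-1/s}$. Then the assertion of Theorem 3a holds with an objective that is convex and piecewise linear in the decisions.

Theorems 1–4 are proved in the Appendix. They have the following consequence in the form used in [7].

**Corollary 1.** Let $n\ge s\ge3$ and $M=\lceil N^d\rceil$, where $d>0$. Estimators satisfying
$$P_F\{N^\beta M^{-1}|\hat\varphi-\varphi_F|>t\}\underset{(N\to\infty)}{\longrightarrow}0\qquad\text{for every }t>0,$$
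uniformly over regular programs and distributions with B.3, exist if and only if
$$\beta<\max\Big\{\frac1s,\ \frac12-d\Big(\frac12-\frac1s\Big)\Big\}.$$
In that case $\varphi_{F_N}$ is such an estimator.

P r o o f. Denote the maximum by $\beta^*$ and take $m=M$. Then $N^{\beta^*}R/M$ is at least 1 and grows at most logarithmically. Apply Theorem 3, and Theorem 2 with Markov's inequality. □

**Remark.**

1. For fixed $M$, Theorem 2 gives the conclusion of Theorems 4 and 5 of [7] for regular programs under B.3. For fixed $m$ it gives the error $O(M/\sqrt N)$ in every dimension.
2. The programs of Theorems 3a and 4 belong to the linear case of [7]. Those of Theorem 3b use functions $f^k_j$ that are allowed by A.2 but do not have the concavity assumed in Theorem 4 of [7].
3. Two logarithmic gaps remain for subclasses. We do not know whether $\sqrt{\log 2K}$ is needed for stagewise additive objectives when $s=2$, or whether $\log 2m$ is needed for convex programs.

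## APPENDIX

### Part 1. Upper bounds

**Lemma S.1.** For a regular program and any $F$, the functions $V^k_{F,q}$ are $C$-Lipschitz on $\bar X^k\times\bar Z^k$ and $CM$-Lipschitz in $q\in I$.

P r o o f. Put $A=1/(1-\rho)$ and $B=\rho(1+AL)/(1-\rho)$. For two histories, the second marked by tildes, let
$$D_k=\sum_{j=1}^k\sum_{l>k}L_l\|f^l_j(x^j)-f^l_j(\tilde x^j)\|,\qquad E_k=\sum_{j=0}^k\big(\|x^j-\tilde x^j\|+\|z^j-\tilde z^j\|\big).$$
By B.2, $D_k\le\rho E_k$. It therefore suffices to show that $V^k_{F,q}$ at the first history and $V^k_{F,\tilde q}$ at the second differ by at most
$$E_k+AD_k+B\|z^k-\tilde z^k\|+AL(M-k)\|q-\tilde q\|.\tag{S.1}$$
For $k=M$ this follows from B.1. Assume it for $k$, and put
$$\zeta=\|z^{k-1}-\tilde z^{k-1}\|,\qquad d=L_k\sum_{j=1}^{k-1}\|f^k_j(x^j)-f^k_j(\tilde x^j)\|.$$
For each feasible $x^k$ there is a feasible $\tilde x^k$ within distance $\Delta=L\|q-\tilde q\|+L\rho\zeta+d$, and conversely. Use the same innovation in both histories. Then
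$$\|z^k-\tilde z^k\|\le\rho\zeta,\qquad E_k\le E_{k-1}+\Delta+\rho\zeta,\qquad D_k\le D_{k-1}-d+\rho\Delta.$$
Since $1+A\rho=A$, the expression (S.1) is at most
$$E_{k-1}+AD_{k-1}+\rho(1+AL+B)\zeta+AL(M-k+1)\|q-\tilde q\|.$$
As $\rho(1+AL+B)=B$, integrating and taking infima in (2.2) completes the induction. □

P r o o f  o f  T h e o r e m  1. Let $q=q(F)$ and $a_k=\sup|V^k_{F,q}-V^k_{G,q}|$. Then $a_M=0$, and (2.2) gives $a_{k-1}\le a_k+\|F-G\|_{\mathcal V_k}$. By Lemma S.1, replacing $q$ by $q(G)$ changes $V^0_{G,q}$ by at most $CM\|q-q(G)\|$. The same lemma shows that $\mathcal V_k$ consists of $C$-Lipschitz functions. □

**Lemma S.2.** For a regular program with memory $m$, we have $\mathrm E\|F_N-F\|_{\mathcal V_k}\le Cr_s(K)/\sqrt N$.

P r o o f. Backward induction in (2.2) shows that $V^k-\sum_{l<k}g_l$ depends only on the $x^j,z^j$ with $k-m\le j\le k$. The subtracted sum does not depend on $z^k$, so it cancels in the definition of $\mathcal V_k$.

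By Lemma S.1, $\mathcal V_k$ is thus a $C$-Lipschitz image of a product of at most $2m+1$ of the sets $X^j,Z^j$. These have bounded diameters, because $\operatorname{diam}Z^j\le s/(1-\rho)$. Taking a net of mesh $\eta/(Cm)$ in each factor gives
$$\log\mathcal N(\mathcal V_k,\eta)\le Cm\log(2m/\eta),\qquad0<\eta\le1.\tag{S.2}$$

Extend each $v\in\mathcal V_k$ to be even and 2-periodic in every coordinate. Put $h=K^{-1/s}$, and let $v_h$ be the convolution of $v$ with the centred Gaussian distribution whose coordinates are independent with variance $h^2$. We treat $v_h$ and $v-v_h$ separately.

Write $|\kappa|$ for the Euclidean norm of $\kappa\in\mathbb Z^s$. By Parseval's identity, the Fourier coefficients of $v$ satisfy $\sum_\kappa|\kappa|^2|\hat v_\kappa|^2\le C$. The Cauchy–Schwarz inequality gives
$$\sup_v\Big|\int v_h\,\mathrm d(F_N-F)\Big|^2\le C\sum_{\kappa\ne0}\frac{\exp(-\pi^2h^2|\kappa|^2)}{|\kappa|^2}\Big|\int\exp(\mathrm i\pi\langle\kappa,e\rangle)\,\mathrm d(F_N-F)\Big|^2.$$
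The last factor has expectation at most $1/N$. The right side therefore has expectation at most
$$\frac CN\sum_{t\ge1}t^{s-3}\exp(-h^2t^2)\le\frac{Cr_s(K)^2}N.$$

Next, $|v-v_h|\le Ch$, and the linear map $v\mapsto v-v_h$ has norm at most 2 in the supremum norm. By the trivial bound, Proposition 1 and (S.2),
$$\mathrm E\sup_v\Big|\int(v-v_h)\,\mathrm d(F_N-F)\Big|\le Ch\min\Big\{1,\sqrt{\frac{m\log(2m/h)}N}\Big\}.$$
Since $1/h\le K\le2m^2$, this is at most $Ch\sqrt{K/N}\le Cr_s(K)/\sqrt N$. □

P r o o f  o f  T h e o r e m  2. Assumption B.3 gives $|q_i(F_N)-q_i(F)|\le\vartheta^{-1}\sup_t|F_{N,i}(t)-F_i(t)|$. Take expectations in (5.1) and use Proposition 1 and Lemma S.2. □

### Part 2. Lower bounds for $s\ne2$

In Example 1 take $\delta=1/(4\sqrt N)$. The Hellinger affinity of the two densities is at least $1-\delta^2$. The laws of the two samples are therefore at total variation distance at most $\sqrt{1-(1-\delta^2)^{2N}}<\frac12$, and Lemma 1 gives the lower bound $cM/\sqrt N$.

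This program has all the properties required in Theorems 3 and 4. It settles the case $s=1$ and, for every $s$, the case of bounded $K$. From now on $K$, and hence $\min\{m,N\}$, exceeds a sufficiently large constant. In this part $s\ge3$.

P r o o f  o f  T h e o r e m  3  for $s\ge3$.

*Step 1. The distributions.* Let $J$ be the largest $s$-th power of an integer with $3J\le m$ and $J\log J\le N$. Let $b$ be the smallest $s$-th power of an integer with $b\ge\log J$. For large $K$,
$$b\ge40,\qquad2^{b/2}\le J\le2^b,\qquad cK\le Jb\le2K.$$
Put $w=J^{-1/s}$, $h=w/(2b^{1/s})$ and $h'=h/(2\pi)$. For large $K$ we also have $sw^2\le h'$.

Divide $I$ into $J$ *blocks* $o_j+[0,w]^s$. Divide the *core* $[w/4,3w/4]^s$ into $b$ cubes $t_i+[0,h]^s$. Define
$$\psi_{j,i}(e)=\psi\Big(\frac{e-o_j-t_i}h\Big),\qquad\delta=\sqrt{\tau Jb/N}.$$
At each point at most one of these functions is nonzero, and $\int\psi_{j,i}^2=4^{-s}/(Jb)$. Since $\delta\le\frac12$, Lemma 3 applies.

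Each $\psi_{j,i}$ integrates to zero along every line parallel to an axis. Hence the densities (4.3) have uniform marginals of dimension $s-1$. In particular, their quantile vector is $q^\circ=(1-\alpha_1,\dots,1-\alpha_s)$. Also,
$$\delta h=\tfrac12\sqrt{\tau/N}\,(Jb)^{1/2-1/s}.\tag{S.3}$$

*Step 2. Auxiliary functions.* The idea is to write every code word into some block of one fixed cost function. A single decision can then select $b$ signs by pointing to a block.

Put $\gamma=\rho/(2+8s)$. Since $|\mathcal C|\le J$, we can list $\mathcal C$, with repetitions, as $\omega^1,\dots,\omega^J$. With $\mathbf 1=(1,\dots,1)$, define on $\mathbb R^s$
$$\Psi_0=h'\sum_{l,i}\omega^l_i\psi_{l,i},\qquad\Psi(y)=\Psi_0(y)-\|(y-2\gamma^{-1}\mathbf 1)_+\|.$$
The function $\Psi_0$ is 1-Lipschitz, is bounded by $h'$, and vanishes outside $I$. The two terms of $\Psi$ have disjoint supports, so $\Psi$ is also 1-Lipschitz.

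Let
$$\chi(y)=y\,\min\{1,\ 4w^{-1}\operatorname{dist}(y,\mathbb R^s\setminus[0,w]^s)\},\qquad\chi_j(e)=\chi(e-o_j).$$
The map $\chi$ takes values in $[0,w]^s$, is the identity on the core, vanishes outside $(0,w)^s$, and is $(1+4s)$-Lipschitz. At each point at most one $\chi_j$ is nonzero. Hence
$$\gamma\sum_j\|\chi_j(e)-\chi_j(e')\|\le\rho\|e-e'\|.\tag{S.4}$$

Finally, put $T=\lfloor4^{-s}J/320\rfloor$, $\lambda=T/J\ge c$ and $S_j=\sum_{t=1}^T\chi_j(\varepsilon^t)$. Let $\mu(a)$ be the expectation of $\Psi(a+S_j)$ for uniformly distributed innovations. It is 1-Lipschitz and does not depend on $j$. Let $d(a)=\min_l\|a-o_l\|$.

*Step 3. The program.* Take $H=0$ and $X^k=[-2,2]^s$, with any further coordinates fixed at zero. The stages $1,\dots,M$ contain $Q=\lfloor M/(2J+T)\rfloor\ge M/(6J)$ identical consecutive cycles. All other stages have zero costs and zero constraint functions.

We describe the first cycle. Its decisions, in order, are
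$$a^1,\dots,a^J,\qquad v^1,\dots,v^T,\qquad y^1,\dots,y^J.$$
Put $Y_j=a^j+\sum_t\chi_j(v^t)$. At the stage $k$ of $y^j$, impose
$$P\{y^j_i+q^\circ_i-\gamma(Y_j)_i\le\xi^k_i\mid\bar\xi^{k-1}\}\ge\alpha_i,\qquad i=1,\dots,s.$$
This has the form A.2. At the other stages all constraint functions vanish, so the constraints are void. The cost of the cycle is one half of
$$\gamma\sum_j\big[\mu(a^j)+2d(a^j)\big]+\sum_t\|v^t-z^{J+t-1}\|+\sum_j\big[\langle\mathbf 1,\gamma Y_j-y^j\rangle-\gamma\Psi_0(y^j/\gamma)\big].\tag{S.5}$$

Each $Y_j$ is a sum of functions of single decisions, so the objective is stagewise additive. By (S.4), the expression (S.5) is 2-Lipschitz, which gives B.1.

For any $q\in I$, the feasible set of $y^j$ is the box
$$\{y\in[-2,2]^s:\ y\le q-q^\circ+\gamma Y_j\}.$$
It is nonempty because $Y_j\ge-2\cdot\mathbf 1$ and $\gamma\le\frac12$. It is 1-Lipschitz in the right-hand side, so (S.4) gives B.2 with $L_k=1$. The program has memory $m$ because $2J+T\le m$.

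*Step 4. The optimal value.* Let $F$ have density $p_\theta$, so that $q=q^\circ$. The cycles do not interact, and we solve one backwards.

The last bracket in (S.5) is nonincreasing in every coordinate of $y^j$. It is minimized by the coordinatewise minimum of $\gamma Y_j$ and $2\cdot\mathbf 1$, where it equals $-\gamma\Psi(Y_j)$.

By (S.4), the sum $\gamma\sum_j\Psi(Y_j)$ is $\rho$-Lipschitz in each $v^t$. Thus $v^t=\xi^{J+t-1}$ is optimal for every realization. This choice is nonanticipative, because $v^t$ belongs to stage $J+t$.

The decisions $a^j$ are taken before $\xi^J,\dots,\xi^{J+T-1}$ are observed. So $a^j$ minimizes $2d(a)-\Gamma_j(a)$, where
$$\Gamma_j(a)=\mathrm E_\theta\Psi(a+S_j)-\mu(a).$$
Since $\Gamma_j$ is 2-Lipschitz, the minimum is attained at one of the points $o_l$. Consequently,
$$\varphi_F=-\frac{\gamma Q}2\sum_{j=1}^J\max_l\Gamma_j(o_l).\tag{S.6}$$

*Step 5. Separation of the values.* Let $\nu$ be the number of the $T$ innovations that fall in block $j$. Under every $p_\theta$, and under the uniform density, $\nu$ is binomial with parameters $T$ and $1/J$. In particular,
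$$\lambda-\lambda^2\le P\{\nu=1\}\le\lambda,\qquad P\{\nu=k\}\le\lambda^k/k!.$$
Given $\nu$, these innovations are independent with density $Jp_\theta$ on the block. We compare the conditional expectations of $\Psi(o_l+S_j)$ under $p_\theta$ and under the uniform density.

For $\nu=0$ they coincide.

For $\nu=1$ the densities differ only on the translated core, where $\Psi(o_l+\chi_j(e))=h'\sum_i\omega^l_i\psi_{j,i}(e)$. The difference is therefore exactly $4^{-s}\delta h'\langle\omega^l,\theta_j\rangle/b$.

For $\nu\ge2$ the two product densities have $L^1$ distance at most $\nu\delta$. The coordinates of $o_l+S_j$ do not exceed $1+\nu w$, so
$$|\Psi(o_l+S_j)|\le h'+s(\nu w-1)_+\le h'+s\nu^2w^2\le h'(1+\nu^2).$$

Since $\sum_{k\ge2}k(1+k^2)/k!=6\mathrm e-2<15$, the three cases give
$$\Big|\Gamma_j(o_l)-4^{-s}\lambda\delta h'\,\frac{\langle\omega^l,\theta_j\rangle}b\Big|\le16\lambda^2\delta h'\le\frac{4^{-s}\lambda\delta h'}{20}.$$
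Now $\max_l\langle\omega^l,\theta_j\rangle/b$ equals 1 for $\theta_j\in\mathcal C$ and is at most $0.8$ for $\theta_j\in\mathcal C'$. By (S.6) and (S.3), every optimal value under $\pi_1$ exceeds every optimal value under $\pi_0$ by at least
$$\frac{\gamma QJ}2\cdot\frac{4^{-s}\lambda\delta h'}{10}\ge cM\delta h\ge cR.$$
Lemmas 1 and 3 prove assertion b.

For assertion a, set all constraint functions to zero and give the cycle the cost
$$\frac\gamma2\sum_j\Big[\mu(a^j)+2d(a^j)-\Psi\Big(a^j+\sum_t\chi_j(z^{J+t-1})\Big)\Big].$$
This program is regular, has memory $m$, and has the same value (S.6). □

P r o o f  o f  T h e o r e m  4. Repeat Step 1 with the condition $4J\log J\le m$ in place of $3J\le m$. Then $c\min\{m,N\}\le Jb\le\min\{m/2,\,2N\}$, and Lemma 3 and (S.3) still apply. Put $T=\lfloor Jb/4\rfloor$ and $\lambda=Th^s$, so that $c\le\lambda\le2^{-s}/4$.

Take $H=0$, $X^k=[-2,2]^n$ and all $f^k_j=0$. Use at least $M/(4Jb)$ cycles of length $Jb+T\le m$. The first coordinates of the first $Jb$ decisions of a cycle form vectors $a_1,\dots,a_J\in[-2,2]^b$. Let $\sigma(t)=\max\{-1,\min\{1,t\}\}$. The cost of the cycle is
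$$\frac{h'}4\sum_j\Big[\operatorname{dist}(a_j,\operatorname{conv}\mathcal C)-\sum_ia_{j,i}\,\sigma\Big(\sum_{t=1}^T\psi_{j,i}(z^{Jb+t})\Big)\Big].$$
It is convex and piecewise linear in the decisions. It is 1-Lipschitz, because $h'\sum_{j,i}|\psi_{j,i}(e)-\psi_{j,i}(e')|\le2\|e-e'\|$.

Reflecting the cube that supports $\psi_{j,i}$ in one coordinate changes the sign of $\psi_{j,i}$. Hence the corresponding term $\sigma(\cdot)$ has expectation zero under the uniform density, and expectation $\theta_{j,i}\Gamma$ under $p_\theta$, for a common number $\Gamma\le1$.

Condition on the number $\nu$ of innovations in this cube. The conditional contribution to $\Gamma$ is $2^{-s}\delta$ for $\nu=1$, and it is at most $\nu\delta$ in absolute value for every $\nu$. Since $\mathrm E[\nu;\,\nu\ge2]\le\mathrm E\,\nu(\nu-1)\le\lambda^2$,
$$\Gamma\ge2^{-s}\delta(\lambda-\lambda^2)-\delta\lambda^2\ge2^{-s-1}\lambda\delta.$$
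Because $\Gamma\le1$, the distance term is an exact penalty. The value of a cycle is thus
$$-\frac{h'\Gamma}4\sum_j\max_{\omega\in\mathcal C}\langle\omega,\theta_j\rangle.$$
By Lemma 2, the optimal values under the two priors are separated by $cM\delta h$. The assertion follows from (S.3) and Lemmas 1 and 3. □

### Part 3. The lower bound for $s=2$

P r o o f  o f  T h e o r e m  3  for $s=2$. Here many scales have to be used together.

*Step 1. The distributions.* Put $b=\lfloor\frac12\log\min\{m,N\}\rfloor$ and $D=\lfloor2^{b/4}\rfloor$. For large $K$ we have $b\ge40$ and $b\ge c\log 2K$.

Index the blocks by $j=(j_1,j_2)$ with $1\le j_1\le D$ and $1\le j_2\le bD$. Their number $J=bD^2$ satisfies $Jb\le2^b\le\sqrt{\min\{m,N\}}$. For $i=1,\dots,b$ define
$$\kappa_{j,i}=(bj_1+i-1,\ j_2),\qquad\psi_{j,i}(e)=\sqrt2\cos(2\pi\langle\kappa_{j,i},e\rangle),\qquad\delta=\sqrt{\tau/N}.$$
These functions are orthonormal and Lemma 3 applies. The densities $p_\theta$ have uniform marginals, because both coordinates of every frequency are nonzero.

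*Step 2. Lipschitz test functions.* Put $w_j=|\kappa_{j,1}|^{-2}$ and $W=b\sum_jw_j$. Then $w_j/4\le|\kappa_{j,i}|^{-2}\le w_j$. The frequencies with $1\le\kappa_2\le\kappa_1$ and $b\le\kappa_1\le bD$ alone give $W\ge\frac12\ln D\ge c\log 2K$.

For $\omega\in\mathcal C^J$ let
$$u_\omega=\sum_{j,i}w_j\omega_{j,i}\psi_{j,i},\qquad\text{so that}\qquad\int u_\omega(p_\theta-1)=\delta\sum_jw_j\langle\omega_j,\theta_j\rangle.\tag{S.7}$$
Integration by parts and Bessel's inequality show that every periodic Lipschitz function $v$ satisfies
$$\Big|\int v\,(p_\theta-1)\Big|\le\delta\sqrt W\,\|\nabla v\|_{L^2}.\tag{S.8}$$

Under $\pi_0$ the signs $\omega_{j,i}$ are 4-wise independent, by Lemma 2. Since $\sum_{j,i}w_j^2|\kappa_{j,i}|^2\le4W$, expanding the fourth moment gives $\mathrm E_{\pi_0}\|\nabla u_\omega\|_{L^4}^4\le CW^2$. By Markov's inequality there is a set $\Omega\subset\mathcal C^J$ with $\pi_0(\Omega)\ge\frac34$ on which $\|\nabla u_\omega\|_{L^4}^2\le CW$.

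For $\omega\in\Omega$, apply (4.1) with $\Lambda$ equal to a large constant times $\sqrt W$. This gives $\Lambda$-Lipschitz functions $\tilde u_\omega$ with $\|\nabla(u_\omega-\tilde u_\omega)\|_{L^2}\le\sqrt W/20$. The periodic functions $v_\omega=(\tilde u_\omega-\int\tilde u_\omega)/\Lambda$ are 1-Lipschitz and bounded by 1. By (S.7), (S.8) and Lemma 2,
$$\max_{\omega\in\Omega}\int v_\omega p_\theta\ \begin{cases}\ge0.95\,\delta W/\Lambda,&\theta\in\Omega,\\ \le0.85\,\delta W/\Lambda,&\theta\in(\mathcal C')^J.\end{cases}\tag{S.9}$$

*Step 3. The program.* Let $\ell=\lfloor m/2\rfloor$. Then $|\Omega|\le2^{Jb}\le2^{\ell/2}$. By (4.2) with $\ell$ in place of $b$, a greedy choice gives points $a_\omega\in\{0,1\}^\ell$, $\omega\in\Omega$, at mutual distances at least $\ell/10$.

Take $H=0$, $X^k=[-2,2]^n$, all $f^k_j=0$, and $\lfloor M/(2\ell)\rfloor$ cycles of length $2\ell$. Let $a$ be the vector of first coordinates of the first $\ell$ decisions of a cycle. The cost of the cycle is
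$$\frac12\min_{\omega\in\Omega}\|a-a_\omega\|+\frac1{40}\min_{\omega\in\Omega}\Big[20\|a-a_\omega\|-\sum_{t=1}^\ell v_\omega(z^{\ell+t})\Big].$$
This program is regular and has memory $m$.

The second term is $\frac12$-Lipschitz in $a$, so moving $a$ to the nearest $a_\omega$ never increases the cost. At $a=a_\omega$ the inner minimum is attained at $\omega$, because $20\|a_\omega-a_{\omega'}\|\ge2\ell$ for $\omega'\ne\omega$. The value of a cycle is therefore
$$-\frac\ell{40}\max_{\omega\in\Omega}\int v_\omega p_\theta.$$
By (S.9), Lemma 1 applies with $\Delta\ge cM\delta\sqrt W\ge cM\sqrt{(\log 2K)/N}$. This proves (5.2). □
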